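# Generalized forward-backward splitting with a non-self-adjoint metric of infinite rank: Unbounded iterates and logarithmic lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of Xue's degenerate analysis of generalized forward-backward splitting (G-FBS) survives, for convex minimization, when the metric $Q$ is not self-adjoint and no correction step is applied. We assume that the symmetric part of $Q$ is positive semi-definite with closed, infinite-dimensional range, and that $Q$ vanishes on its kernel. Let $K$ be the normalized skew part. For every $K\neq0$, even of rank two and arbitrarily small norm, we construct a Lipschitz convex function with a minimizer on which the iterates are unbounded. The $O(1/k)$ objective bound in terms of the initial distance also fails, and we estimate the worst-case factor that is lost under the usual step condition. If the trace norm $\|K\|_1$ is at most $10^{-4}$, this factor is of order $(\log k)^{\Theta(\|K\|_1)}$. Some such restriction is necessary: if the sines of the rotation angles of $Q$ add up to more than one, the factor is at least $\exp(c(\log\log k)^2)$. The factor is at most $k^{o(1)}$ exactly when $K$ is compact.

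## 1. Introduction

### 1.1. Forward-backward splitting with a general metric

Consider the minimization of $h=f+g$ on a real Hilbert space $\mathcal H$, where $f$ and $g$ are convex and $f$ is smooth. The G-FBS iteration with a linear metric $Q$ is
$$0\in\partial g(x^{k+1})+\nabla f(x^k)+Q(x^{k+1}-x^k).\tag{1.1}$$
Xue [1] studied (1.1) for self-adjoint, possibly degenerate $Q$. Under the conditions recalled in Sect. 2.1, $Qx^k$ converges weakly [1, Theorem 3.1], and every minimizer $x^\star$ satisfies [1, Proposition 3.5]
$$h(x^k)-h(x^\star)\le\frac1{2k}\|x^0-x^\star\|_Q^2.\tag{1.2}$$
Non-self-adjoint metrics enter in [1, Sect. 4.2]. There, each step is followed by a relaxation operator $M$ such that $QM^{-1}$ is self-adjoint.

For convex minimization, this correction might seem unnecessary, since the skew part of $Q$ drops out of the sufficient decrease property. We show that, in infinite rank, the two results above extend to no uncorrected non-self-adjoint metric. We then estimate the factor $\Lambda_k$ by which the right side of (1.2) must be multiplied. Table 1.1 gives the results, in the notation of Sect. 1.3.

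**Table 1.1.** The loss $\Lambda_k$ for large $k$, under Assumptions 1 and 2. The constant $C_0$ is absolute, and $c>0$ may depend on $Q$.

| Skew part $K$ | Loss | Reference |
|---|---|---|
| zero | $\Lambda_k\le1$ | [1] |
| $0<\Vert K\Vert_1\le10^{-4}$ | $c(\log k)^{\Vert K\Vert_1/2}\le\Lambda_k\le C_0(\log k)^{C_0\Vert K\Vert_1}$ | Theorems 3.3, 4.3 |
| compact, $\sum_j\sin\theta_j>1$ | $\Lambda_k\ge\exp(c(\log\log k)^2)$ | Theorem 3.5 |
| compact | $\Lambda_k\le k^{o(1)}$ | Theorem 4.5 |
| not compact | $\Lambda_k\ge k^c$ | Theorem 3.3 |

Other work on degenerate metrics [2, 3, 4] keeps self-adjointness. The frameworks [5, 6, 7] allow nonsymmetric kernels, but add a correction or projection step. Without a correction, Luo and Tseng [8] proved convergence of matrix splitting for symmetric monotone linear complementarity problems, which are finite-dimensional and polyhedral. For the related cyclic block methods, the $O(1/k)$ bound of [9] uses the radius of a sublevel set, while [10] studies bounds in the initial distance numerically.

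The closest counterexamples we know are those of Güler [11] and of Bolte and Pauwels [12]. The first gives proximal iterates that converge weakly but not strongly. The second gives bounded, non-convergent sequences for several other descent methods. Neither concerns the skew part of a fixed metric.

### 1.2. Contributions

Under Assumptions 1 and 2, we prove the following.

- Every non-self-adjoint $Q$ produces unbounded iterates on some solvable convex problem (Theorem 3.2). Thus self-adjointness is necessary and sufficient for a general convergence guarantee (Corollary 3.4).
- For small trace norm, the loss is a power of $\log k$, and we determine its exponent up to an absolute factor (Theorems 3.3 and 4.3).
- The loss can exceed every power of $\log k$, even if $K$ has finite rank and arbitrarily small operator norm (Theorem 3.5).
- The loss is smaller than every power of $k$ if and only if $K$ is compact (Theorems 3.3 and 4.5).

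We borrow several tools. Lemma 2.2 uses the maximum of affine functions familiar from convex interpolation [13]. Fitting a convex function to a prescribed path is in the spirit of [12], and helices were used in [14] to build curves with a related half-space property. The removal of vertices in Theorem 4.3 is Young's argument [15].

### 1.3. Notations and definitions

The inner product of $\mathcal H$ is $\langle\cdot|\cdot\rangle$, and $\top$ and $\dagger$ denote the adjoint and the pseudo-inverse. Put
$$\tilde Q=\tfrac12(Q+Q^\top),\qquad E=\operatorname{ran}\tilde Q,\qquad K=\tfrac12\tilde Q^\dagger(Q-Q^\top),$$
$$(x,y)=\langle\tilde Qx|y\rangle,\qquad |x|=\|x\|_Q=\sqrt{(x,x)},\qquad [x,y]=\langle Qx|y\rangle=(x,y)+(Kx,y).$$
Under Assumption 1 below, these forms depend only on the projections of $x$ and $y$ onto $E$. The space $E$ is a Hilbert space for $(\cdot,\cdot)$, and $K$ is skew-adjoint on it. Orthonormality, the operator norm $\|K\|$ and the trace norm $\|K\|_1$ refer to this inner product. We often use the identity
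$$\big[y-x,\tfrac12(x+y)\big]=\tfrac12\big(|y|^2-|x|^2\big)-(Kx,y).\tag{1.3}$$
The letters $c,C$ denote positive constants that may change between occurrences.

**Definition 1.1.**

(i) Vectors $x,y$ are *$Q$-orthogonal* if $[x,y]=[y,x]=0$.

(ii) For $0<\theta<\pi/2$, a *$\theta$-plane* is the span of an orthonormal pair $e,e'\in E$ with $(Ke,e')=\tan\theta$. We identify it with $\mathbb C$, so that $[x,y]=\sec\theta\,\operatorname{Re}(e^{-\mathrm i\theta}\bar xy)$.

(iii) If $K$ is compact, the *angles* $\theta_j$ of $Q$ are given by the spectral decomposition
$$(Kx,y)=\sum_j\tan\theta_j\,\big((x,e_j)(y,e_j')-(x,e_j')(y,e_j)\big),\tag{1.4}$$
where the family $\{e_j,e_j'\}$ is orthonormal. Thus $\|K\|_1=2\sum_j\tan\theta_j$.

(iv) The *loss* $\Lambda_k$ is the least constant such that
$$h(x^k)-h(x^\star)\le\frac{\Lambda_k}{2k}|x^0-x^\star|^2$$
for all $f,g$ satisfying Assumption 2, all minimizers $x^\star$, and all sequences (1.1).

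## 2. The G-FBS iteration under non-self-adjoint setting

### 2.1. Assumptions and basic results

Both assumptions below hold throughout the paper.

**Assumption 1** (Metric).

(i) $Q$ is linear and bounded, and $\tilde Q$ is positive semi-definite with closed range.

(ii) $\ker\tilde Q\subseteq\ker Q$.

(iii) $E$ is infinite-dimensional.

Let $\nu>0$ be the largest constant with $\langle\tilde Qx|x\rangle\ge\nu\langle x|x\rangle$ on $E$.

**Assumption 2** (Problem).

(i) $f$ is convex, $\nabla f$ is $\beta$-Lipschitz with $\beta\le\nu$, and $\operatorname{ran}\nabla f\subseteq E$.

(ii) $g$ is proper, lower semi-continuous and convex, and $h=f+g$ has a minimizer.

(iii) $\operatorname{ran}(\partial g+Q)\supseteq\operatorname{ran}(Q-\nabla f)$.

**Remark 1.** The kernel of $Q$ may be trivial or not, and $\operatorname{ran}Q=E$. Assumption 2 is the setting of (1.2). Assumption 1-(ii) is implicit in [1, Assumption 3], which requires $S=QM^{-1}\succeq0$ and bounds $M^\top SM$ by a multiple of $\tilde Q$. Assumption 1-(iii) is used only for the lower bounds.

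**Fact 1.**

(i) Given finitely many vectors in $E$, there are infinitely many unit vectors that are $Q$-orthogonal to them and to each other. We call these *auxiliary vectors*.

(ii) If $0<\tan\theta<\|K\|$, there is a $\theta$-plane.

(iii) If $K$ is not compact, there is a $\theta$ for which there are arbitrarily many mutually $Q$-orthogonal $\theta$-planes.

*Proof.* The vectors $Q$-orthogonal to finitely many given vectors form a closed subspace $F$ of finite codimension. This proves (i) by induction.

Let $K_F$ be the compression of $K$ to $F$. If $\tan\theta<\|K_F\|$, take a unit vector $e\in F$ with $|K_Fe|>\tan\theta$. Since $K_Fe\perp e$, some unit vector $e'\in F$ orthogonal to $e$ has $(Ke,e')=\tan\theta$. Taking $F=E$ gives (ii). Finally, $\|K_F\|$ is at least the distance from $K$ to the compact operators, which gives (iii) by induction. ∎

Fix a minimizer $x^\star$ and a sequence (1.1). Let $z^k$ be the projection of $x^k-x^\star$ onto $E$, and set
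$$d^k=z^{k+1}-z^k,\qquad h_k=h(x^k)-h(x^\star),$$
$$s_k=-\big[d^k,\tfrac12(z^k+z^{k+1})\big],\qquad W_k=\tfrac12|z^k|^2+\sum_{i<k}s_i.$$

**Lemma 2.1.** The following hold.

(i) $h_{k+1}+\frac12|d^k|^2\le h_k$ and $s_k\ge h_{k+1}\ge0$.

(ii) $[d^k,z^j]\ge-s_k$ for $j>k$.

(iii) $W_{k+1}-W_k=(Kz^k,z^{k+1})$.

(iv) $W_k\ge\frac12|z^k|^2+kh_k$ for $k\ge1$.

*Proof.* Since $f$ is constant along $\ker\tilde Q$ and $\beta\le\nu$, the descent lemma gives
$$f(x^{k+1})\le f(x^k)+\langle\nabla f(x^k)|d^k\rangle+\tfrac12|d^k|^2.$$
Combine this with convexity of $f$ at $x^k$ and the subgradient inequality for $g$ supplied by (1.1). For every $y$,
$$\big[d^k,\,y-\tfrac12(x^k+x^{k+1})\big]\ge h(x^{k+1})-h(y).$$
The choices $y=x^k$ and $y=x^\star$ give (i), and $y=x^j$ then gives (ii). Item (iii) is (1.3), and (iv) follows from (i). ∎

If $K=0$, then $W_k$ is constant and (1.2) follows. In general, $W_k-W_0$ is a weighted area swept out by the iterates.

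### 2.2. Prescribing the iterates

We now prove a partial converse of Lemma 2.1. The first step makes the iterates follow a given polygon.

**Lemma 2.2.** Let $p_0,p_1,\dots$ be a finite or infinite sequence in $E$, with edges $d_i=p_i-p_{i-1}$. Suppose that $0<\mu_i\le|d_i|^2$ and
$$[d_i,y-p_i]\ge\mu_i\qquad\text{for all }y\in\{0\}\cup\{p_j:j>i\}.\tag{2.1}$$
Let $q_i$ be positive integers with
$$q_{i+1}\ge(2+\|K\|)\,q_i\max\{1,|d_{i+1}|^2/\mu_i\}.\tag{2.2}$$
Then there is a Lipschitz convex function $g\ge0$ with $g(0)=0$ such that:

(i) The pair $f=0$, $g$ satisfies Assumption 2.

(ii) Starting from $p_0$, the projections of the iterates onto $E$ traverse edge $i$ in $q_i$ equal steps.

(iii) The function $g$ is affine on each edge, and $g(p_i)=G_i:=\sum_{j>i}|d_j|^2/q_j$.

*Proof.* By (2.2), both $|d_i|^2/q_i$ and $|d_i|/q_i$ decrease by a factor of at least $2+\|K\|$ at each index. Also $|d_{i+1}|^2/q_{i+1}\le\mu_i/(2q_i)$, so $G_i\le\mu_i/q_i$. Define
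$$g_i(x)=G_i-[d_i,x-p_i]/q_i,\qquad g=\max\{0,\sup_ig_i\}.$$
By (2.1), $g_i(0)\le0$ and $g_i(p_j)\le0$ for $j>i$. For $j\le i$,
$$g_i(p_j)-G_j=\sum_{j<l\le i}\Big(\frac{[d_i,d_l]}{q_i}-\frac{|d_l|^2}{q_l}\Big)\le0,$$
with equality for $j=i-1$ and $j=i$. Hence $g(0)=0$ and $g(p_j)=G_j$. The slopes are bounded, so $g$ is Lipschitz.

By convexity, $g=g_i$ on edge $i$. Thus $-Qd_i/q_i$ is a subgradient there, and steps equal to $d_i/q_i$ satisfy (1.1). Finally, $g$ is constant along $\ker Q$, and $\partial g+Q$ is maximally and strongly monotone on $E$. It therefore maps onto $E$, and the projections of the iterates are unique. ∎

Condition (2.1) is imposed at the end of each edge. The following planar arc lets us work with midpoints instead, as in Lemma 2.1.

**Lemma 2.3.** For every integer $m\ge5$, there are $\zeta_0=0,\zeta_1,\dots,\zeta_m\in\mathbb C$ and a real $\sigma=\frac12+O(1/m)$ with the following properties, where $\Delta_j=\zeta_j-\zeta_{j-1}$.

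(i) $\operatorname{Re}\zeta_m=1$, $|\operatorname{Im}\zeta_m|\le1$, and $1\ge|\Delta_1|\ge\dots\ge|\Delta_m|\ge c/m$.

(ii) $\operatorname{Re}\big(\overline{\Delta_j}(w-\zeta_j)\big)\ge\frac12|\Delta_j|^2$ whenever $w=\zeta_l$ with $l>j$, or $w$ is real with $w\ge\sigma$.

*Proof.* Put $\phi=\pi/(m+1)$, $\lambda=\cos2\phi/\cos\phi$ and $\xi=\lambda e^{-\mathrm i\phi}$. Define
$$\sigma=(1+\lambda^m\cos\phi)^{-1},\qquad\zeta_j=\sigma(1-\xi^j).$$
Then
$$\Delta_j=\sigma\xi^j\,\frac{\sin\phi}{\cos2\phi}\,e^{\mathrm i(\pi/2-\phi)}.$$
Since $\lambda<1$ and $\lambda=1-O(m^{-2})$, we obtain (i) and the estimate for $\sigma$.

For $w=\sigma$, the left side of (ii) equals $\cos2\phi\,|\Delta_j|^2\ge\frac12|\Delta_j|^2$. The argument of $\Delta_j$ is $\pi/2-(j+1)\phi$, so $\operatorname{Re}\Delta_j\ge0$, and the inequality persists for real $w\ge\sigma$.

For $w=\zeta_l$, the left side equals $|\Delta_j|^2\sum_{i=1}^{l-j}\lambda^i\cos i\phi$. For $1\le n\le m-1$,
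$$\sum_{i=1}^n\cos i\phi=\frac{\sin((n+\frac12)\phi)-\sin(\phi/2)}{2\sin(\phi/2)}\ge\cos\phi.$$
Summation by parts bounds the weighted sum below by $\lambda\cos\phi=\cos2\phi$. ∎

**Definition 2.4.** A sequence $P_0,P_1,\dots$ in $E$, with $P_0\ne0$ and $D_n=P_n-P_{n-1}\ne0$, is *admissible* with margins $0<\eta_n\le1$ if
$$[D_n,P_m]\ge0\qquad(m\ge n),\tag{A}$$
$$\big[D_n,\tfrac12(P_{n-1}+P_n)\big]\le-\eta_n|D_n|^2.\tag{B}$$
We also require infinitely many unit vectors $u_n$ that are $Q$-orthogonal to each other and to every $P_m$. The *cost* of the sequence up to $n$ is
$$S_n=\sum_{i=1}^n\frac1{\eta_i}+\sum_{i=2}^n\log\Big(1+\frac{|D_i|}{|D_{i-1}|}\Big)+\log\Big(1+\frac{|P_n|}{|D_n|}\Big).$$

In the constructions below, the $u_n$ are auxiliary vectors kept in reserve.

**Proposition 2.5.** Let $(P_n)$ be admissible. There is a constant $C$, depending only on $\|K\|$, such that the following hold.

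(i) If the sequence is infinite, there is a Lipschitz convex $g$, minimized at $0$, for which the iterates with $f=0$ and $x^0=P_0$ satisfy, for every $n$,
$$|x^k|\ge\inf_{m>n}\operatorname{dist}\big(0,\operatorname{conv}\{P_{m-1},P_m\}\big)\qquad(k\ge e^{CS_n}).$$

(ii) $\Lambda_k\ge|P_n|^2/(8|P_0|^2)$ for all $k\ge e^{CS_n}$.

*Proof.* For each $n$, apply Lemma 2.3 with $m_n=O(1/\eta_n)$ so large that $\sigma\le\frac12+\eta_n$. Form the polygon that starts at $P_0$ and runs through the arcs
$$p_{n,j}=P_{n-1}+(\operatorname{Re}\zeta_j)D_n+(\operatorname{Im}\zeta_j)|D_n|u_n,\qquad1\le j\le m_n.$$
The edge ending at $p_{n,j}$ is $d=(\operatorname{Re}\Delta_j)D_n+(\operatorname{Im}\Delta_j)|D_n|u_n$, plus a multiple of $u_{n-1}$ if $j=1$ and $n>1$. This extra term is $Q$-orthogonal to $p_{n,j}$ and to all later vertices. Thus, if $y$ is $0$ or a later vertex,
$$[d,y-p_{n,j}]=|D_n|^2\operatorname{Re}\big(\overline{\Delta_j}(\chi(y)-\zeta_j)\big),\qquad\chi(y)=\frac{[D_n,y-P_{n-1}]}{|D_n|^2}+\mathrm i\frac{(u_n,y)}{|D_n|}.$$
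Here $\chi(p_{n,l})=\zeta_l$, and (B) gives $\chi(0)\ge\frac12+\eta_n$. For a vertex $y$ of a later arc, $\chi(y)$ is real and at least $\chi(0)$, by (A). Hence
$$[d,y-p_{n,j}]\ge\tfrac12|D_n|^2|\Delta_j|^2.$$
We take half of this bound as the number $\mu_i$ in (2.1).

Set $q_1=1$ and choose each later $q_i$ minimal in (2.2). Within an arc, $q_{i+1}/q_i\le C$. Between arcs $n-1$ and $n$,
$$q_{i+1}/q_i\le Cm_{n-1}^2(1+|D_n|/|D_{n-1}|)^2.$$
The iterates of Lemma 2.2 therefore finish arc $n$ within $e^{CS_n}$ steps. Removing their components along the $u_m$ gives (i).

For (ii), stop at the last vertex $p$ of arc $n$, which satisfies $|P_n|\le|p|\le|P_n|+|D_n|$, and append the vertex $p/2$. Condition (2.1) persists for the old edges, because $p/2$ is the midpoint of $p$ and $0$ and we halved the bounds. For the new edge it holds with $\mu=|p|^2/4$.

After increasing $C$, (2.2) allows $2k$ steps on the new edge whenever $k\ge e^{CS_n}$. Then $x^k$ lies on the first half of that edge, so $g(x^k)\ge|p|^2/(16k)$. ∎

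## 3. Lower bounds

### 3.1. Unbounded iterates

The basic example rotates in one plane, which produces area. It also moves in a new auxiliary direction at every step, which secures (A). Put
$$\psi(\theta)=\frac{\sin\theta}{1-\sin\theta}>\tan\theta.$$

**Lemma 3.1.** Let $0<a<\psi(\theta)$. A $\theta$-plane and auxiliary vectors carry an admissible sequence $(P_n)_{n\ge n_0}$ with a constant margin such that
$$|P_n|^2\asymp n^a,\qquad|D_n|^2\asymp n^{a-1},\qquad[P_{n_0},P_n]\ge0.$$
The index $n_0$ and all constants depend only on $\theta$ and $a$.

*Proof.* Since $a/(1+a)<\sin\theta$, we can choose a small $\phi>0$ and then $b$ with
$$\frac2{1+a}<b<\frac{2\sin\theta\cos(\phi/2)}a.\tag{3.1}$$
In the plane, put $y_n=\rho e^{\mathrm in\phi}$, where $2\rho^2\sec\theta\sin(\phi/2)=1$. Then
$$[y_n-y_{n-1},y_m]\ge-1,\qquad(Ky_{n-1},y_n)=\sin\theta\cos(\phi/2).$$
With auxiliary vectors $v_i$, define
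$$P_n=n^{(a-1)/2}\big(y_n+\sqrt b\,(v_1+\dots+v_n)\big).$$
We have $|P_n|^2=n^{a-1}(\rho^2+bn)$ and $|D_n|^2\asymp n^{a-1}$. Uniformly in $m\ge n$,
$$[D_n,P_m]\ge(nm)^{(a-1)/2}\Big(\frac{b(1+a)}2-1-O(1/n)\Big).$$
By (1.3),
$$\big[D_n,\tfrac12(P_{n-1}+P_n)\big]=n^{a-1}\Big(\frac{ab}2-\sin\theta\cos(\phi/2)+O(1/n)\Big).$$
Thus (3.1) gives (A) and (B) if $n_0$ is large. The last assertion holds once $bn_0\ge\rho^2\sec\theta$. ∎

**Theorem 3.2** (Unbounded iterates). Suppose $\|K\|=\tan\theta>0$, and let $0<a<\psi(\theta)$. There are a Lipschitz convex function $g$, minimized at $0$, and a point $x^0$ such that the iterates (1.1) with $f=0$ satisfy
$$\|x^k\|_Q^2\ge c(\log k)^a\qquad\text{for all large }k.$$

*Proof.* By Fact 1, Lemma 3.1 applies with an angle slightly smaller than $\theta$. Its sequence has cost $O(n)$ up to $P_n$. For large $m$, the segment from $P_{m-1}$ to $P_m$ stays at distance at least $|P_m|-|D_m|\ge cm^{a/2}$ from $0$. Apply Proposition 2.5-(i) with $n=\lfloor c\log k\rfloor$. ∎

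### 3.2. Loss in the objective value

For a fixed horizon $k$, several planes can be used in succession, and their exponents add.

**Theorem 3.3** (Lower bounds on the loss).

(i) If $K\ne0$ is compact and $0<a<\sum_j\psi(\theta_j)$, then $\Lambda_k\ge c(\log k)^a$ for all large $k$. In particular, one may take $a=\|K\|_1/2$ if $K$ is of trace class.

(ii) If $K$ is not compact, then $\Lambda_k\ge k^c$ for some $c>0$ and all large $k$.

*Proof.* Take $r$ mutually $Q$-orthogonal planes with angles $\theta_j$, and numbers $0<a_j<\psi(\theta_j)$. Using disjoint sets of auxiliary vectors, construct the sequence of Lemma 3.1 for each plane and stop it at a large index $N$. Concatenate these blocks. Scale each new block so that its first vector $P'$ has half the norm of the preceding vector $P$.

Different blocks are $Q$-orthogonal, so (A) persists for the edges inside blocks. A connecting edge $D=P'-P$ satisfies (A) by the last assertion of Lemma 3.1. It also satisfies (B), since
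$$\big[D,\tfrac12(P+P')\big]=-\tfrac38|P|^2=-\tfrac3{10}|D|^2.$$
Its length is $O(\sqrt N)$ times that of the preceding edge, and all other ratios $|D_i|/|D_{i-1}|$ are bounded. The total cost is therefore $O(rN)$. Proposition 2.5-(ii) gives
$$\Lambda_k\ge\frac18\prod_{j=1}^r\frac{N^{a_j}}C\qquad\text{for }k\ge e^{CrN},\tag{3.2}$$
where $C$ depends only on $\|K\|$ and on the set of values $(\theta_j,a_j)$.

For (i), fix $r$ and the $a_j$ with $\sum_ja_j=a$, and take $N=\lfloor\log k/(Cr)\rfloor$. For (ii), use the planes of Fact 1-(iii) with all $a_j$ equal. Fix $N$ so that every factor in (3.2) is at least $2$, and take $r=\lfloor\log k/(CN)\rfloor$. ∎

**Corollary 3.4.** Under Assumption 1, the following are equivalent.

(i) $Q$ is self-adjoint.

(ii) $Qx^k$ converges weakly for every problem satisfying Assumption 2 and every $x^0$.

(iii) $Qx^k$ is bounded for every such problem and every $x^0$.

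(iv) $\sup_k\Lambda_k<\infty$.

*Proof.* If $Q$ is self-adjoint and $\nu>\beta/2$, the G-FBS operator is averaged for $\|\cdot\|_Q$ [1, Theorem 2.4]. The induced map on $E$ has a fixed point, so the Krasnosel'skiĭ–Mann theorem gives (ii), and hence (iii). Lemma 2.1 gives (iv). If $K\ne0$, Theorems 3.2 and 3.3 contradict (iii) and (iv). ∎

### 3.3. Beyond every power of the logarithm

So far each plane has been used once. Switching repeatedly between planes can produce faster growth.

**Theorem 3.5.** Suppose $K$ is compact and $\sum_j\sin\theta_j>1$. Then, for some $c>0$ and all large $k$,
$$\Lambda_k\ge\exp\big(c(\log\log k)^2\big).$$
Moreover, there are a single Lipschitz convex $g$, minimized at $0$, and a point $x^0$ for which $\|x^k\|_Q$ obeys the same lower bound, with $f=0$.

*Proof.*

*Step 1: loops.* In a $\theta$-plane, consider the closed polygon $(y_i)$ with vertices $0,\rho,\rho e^{\mathrm i\phi},\dots,\rho e^{\mathrm iN\phi},0$. Give edge $i$ the weight $\rho\sec\theta\,|y_i-y_{i-1}|$, and choose $\rho$ so that the weights add up to $1$. Then $[y_i-y_{i-1},y_j]$ is at least minus the weight of edge $i$, for every $j$. The numbers $(Ky_{i-1},y_i)$ are nonnegative, and their sum is
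$$\sin\theta\,\frac{N\sin\phi}{2+2N\sin(\phi/2)},$$
which can be made arbitrarily close to $\sin\theta$. We can therefore fix such loops in $r$ of the planes in (1.4) so that these $r$ sums add up to some $\alpha>(1+\varepsilon)^2$, where $0<\varepsilon<1$.

*Step 2: the schedule.* Let $q$ be a large integer. Constants in $O(\cdot)$ do not depend on $q$. We run through stages $(A,B)$, with $A=1,2,\dots$ and, for each $A$, with $B=A,A-1,\dots,1$. In stage $(A,B)$:

- a *run* is $q^{2A-B}$ consecutive traversals of one loop, scaled by $q^{-A}$;
- a *cycle* is one run in each of the $r$ planes;
- the stage consists of $q^{B-1}$ cycles.

Let $Y_0=0$, let $Y_n$ be the position after step $n$, and let $l(n)$ be the plane used in that step. Let $w_n$ be $q^{-2A}$ times the weight of the edge traversed. A run then has total weight $q^{-B}$, and a stage has total weight $r/q$. Put
$$F_l(n)=\sum_{i\le n}w_i\big(\mathbf 1_{l(i)=l}-1/r\big).$$
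These numbers vanish at the end of each cycle. They satisfy $\sum_lF_l(n)=0$, and $|F_l(n)|\le q^{-B}$ in stage $(A,B)$.

Take distinct auxiliary vectors $v_0$, $v_{A,B,l}$, $v_n'$ and $v_n''$. For $n$ in stage $(A,B)$, define
$$Z_n=q^{-B/2}v_{A,B,l(n)}+\sum_{1\le b<B}q^{b/2}\sum_{l=1}^rF_l(n)\,v_{A,b,l},\tag{3.3}$$
$$U_n=\sum_{\substack{i\le n\\ i\text{ in stage }(A,B)}}\sqrt{c_i}\,v_i',\qquad c_i=2w_i+q^{-B}\,\mathbf 1_{i\text{ opens a run}}.$$
Set $X_0=v_0$ and $X_n=v_0+Y_n+Z_n+U_n$. Each of $|Y_n|^2$, $|Z_n|^2$ and $|U_n|^2$ is $O(1/q)$. Hence
$$[X_n,X_m]=1+O(1/q)\qquad\text{for all }n,m.\tag{3.4}$$

*Step 3: the key inequality.* We claim that
$$[X_n-X_{n-1},X_m]\ge-w_n\Big(\frac1r+\frac1{q-1}\Big)\qquad(m\ge n).\tag{3.5}$$
Let $n$ lie in stage $(A,B)$ and $m$ in stage $(A',B')$. The $Y$-components contribute at least $-q^{A-A'}w_n\mathbf 1_{l(n)=l(m)}$. If $A'>A$, the other components contribute zero, and (3.5) follows.

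Suppose $A'=A$. The increment at step $n$ of the second term in (3.3) is
$$w_n\sum_{1\le b<B}q^{b/2}\sum_l\big(\mathbf 1_{l(n)=l}-1/r\big)v_{A,b,l}.\tag{3.6}$$
This also holds at the start of a stage, where every $F_l(n-1)$ vanishes. The product of (3.6) with the second term of $Z_m$ is
$$w_nF_{l(n)}(m)\sum_{1\le b<B'}q^b\ge-\frac{w_n}{q-1}.$$

If $B'<B$, the only remaining contribution is the product of (3.6) with the first term of $Z_m$. It equals $w_n(\mathbf 1_{l(n)=l(m)}-1/r)$. The indicator cancels the one from the $Y$-components, which gives (3.5).

If $B'=B$, that product is zero. The change in the first term of (3.3) contributes at least $-q^{-B}\mathbf 1_{n\text{ opens a run}}$, and the $U$-components contribute $c_n$. The total is nonnegative. This proves (3.5).

*Step 4: growth.* Put $\delta_n=(1+\varepsilon)w_n/r$, $R_0=1$ and $R_n=R_{n-1}/(1-\delta_n)$. Then
$$R_nX_n-R_{n-1}X_{n-1}=R_n(X_n-X_{n-1}+\delta_nX_{n-1}).$$
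By (3.4) and (3.5), the sequence $(R_nX_n)$ satisfies (A) for large $q$. Its accumulated area
$$\mathcal A_n=\sum_{i\le n}R_{i-1}R_i(KY_{i-1},Y_i)$$
is nondecreasing. During a stage that starts with the value $R$, the area increases by $(\alpha+O(1/q))R^2/q$, while $R_n^2/2$ increases by $(1+\varepsilon+O(1/q))R^2/q$. For large $q$, it follows that
$$(1+\varepsilon)(R_n^2-1)\le2\mathcal A_n\le CR_n^2$$
at the end of each stage. Within a stage, $R_n$ changes by a factor $1+O(1/q)$. We may thus fix $q$ so large that, for every $n$,
$$J_n:=2+2\mathcal A_n-R_n^2|X_n|^2-\tfrac\varepsilon2R_n^2\quad\text{satisfies}\quad\tfrac\varepsilon4R_n^2\le J_n\le CR_n^2.$$

Define $P_n=R_nX_n+\sqrt{J_n}\,v_n''$. The new term adds $J_n\mathbf 1_{m=n}$ to $[D_n,P_m]$, so (A) persists. Moreover, $|D_n|\asymp|P_n|\asymp R_n$, and (1.3) gives
$$\big[D_n,\tfrac12(P_{n-1}+P_n)\big]=-\tfrac\varepsilon4(R_n^2-R_{n-1}^2)\le-\tfrac\varepsilon4\delta_nR_n^2.$$
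Hence $(P_n)$ is admissible, with $\eta_n=cq^{-2A}$ in stage $(A,B)$.

*Step 5: counting.* Let $n$ be the last step of stage $(A,1)$. Then $n\le CAq^{2A}$, so $S_n\le Cq^{5A}$. Each of the $A(A+1)/2$ completed stages increases $\log R$ by at least $1/q$, so $R_n\ge e^{A^2/(2q)}$. On all later segments, the $v_0$-component is at least $R_n$. Both assertions follow from Proposition 2.5 with $A=\lfloor c\log\log k\rfloor$. ∎

## 4. Upper bounds

By Lemma 2.1-(iv), it suffices to bound $W_k/W_0$. Lemma 2.1-(iii) gives $W_{k+1}\le W_k+2\|K\|\sqrt{W_kW_{k+1}}$, and therefore
$$W_{k+1}\le\Gamma W_k,\qquad\Gamma=\big(\|K\|+\sqrt{1+\|K\|^2}\big)^2.$$
In particular, we may assume $W_0>0$.

Set $t_0=0$, and let $t_I$ be the first index after $t_{I-1}$ with $W_{t_I}\ge2W_{t_{I-1}}$. Write $M_I=W_{t_I}$. *Epoch $I$* consists of the steps from $t_{I-1}$ to $t_I$, and its normalized length is
$$\ell_I=M_I^{-1/2}\sum_{t_{I-1}\le i<t_I}|d^i|.$$
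Fix $k\ge1$, and let $T$ be the number of epochs completed by time $k$. Then
$$W_t\le M_I\quad(t\le t_I),\qquad W_k\le2(2\Gamma)^TW_0.\tag{4.1}$$

**Lemma 4.1.** We have $\sum_{I\le T}\ell_I\le\lambda_k:=\sqrt2\,(3+\log_2k)$.

*Proof.* Step $0$ contributes at most $2\sqrt2$. By Cauchy–Schwarz and Lemma 2.1,
$$\sum_{2^p\le i<2^{p+1}}|d^i|\le(2^{p+1}h_{2^p})^{1/2}\le(2W_{2^p})^{1/2}.$$
Any epoch containing one of these steps has $M_I\ge W_{2^p}$. Each dyadic block therefore contributes at most $\sqrt2$. ∎

### 4.1. Skew part of small trace norm

For a unit vector $e\in E$, let $V_I(n,e)$ be the maximum of $\sum|(z^b-z^a,e)|$ over families of at most $n$ non-overlapping index intervals with $t_{I-1}\le a<b\le t_I$. Put
$$\omega_{I,p}(e)=\frac{V_I(2^p,e)}{\sqrt{2^pM_I}}\qquad(1\le I\le T,\ p\ge1).$$
The next lemma limits how often fast oscillations can be followed by slower ones in the same direction.

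**Lemma 4.2.** If $\|K\|_1\le\frac12$, then for every integer $m$ and every unit vector $e$,
$$\sum_{I+p=m}\omega_{I,p}(e)^2\le208.$$

*Proof.* Let $I\le J$, $b\le t_I$ and $b\le j\le t_J$. Since $\|K\|\le\frac14$, Lemma 2.1-(ii) and (4.1) give
$$\sum_{i<b}\big|[d^i,z^j]\big|\le[z^b-z^0,z^j]+2\sum_{i<b}s_i\le7\sqrt{M_IM_J}.\tag{4.2}$$

Let $\Omega<\infty$ be the supremum over $e$ of the sum in the statement. Fix $e$ and numbers $c_I\ge0$ with $\sum c_I^2=1$, indexed by the epochs in that sum. In each epoch, choose intervals attaining $V_I(2^{m-I},e)$. List the vectors
$$v_\mu=\pm\,c_I(2^{m-I}M_I)^{-1/2}(z^b-z^a)$$
in chronological order, with signs chosen so that $(v_\mu,e)\ge0$. Their sum $v$ satisfies $(v,e)=\sum_Ic_I\omega_{I,m-I}(e)$ and
$$|v|^2=\sum_\mu|v_\mu|^2+2\sum_{\mu<\mu'}[v_\mu,v_{\mu'}]-2\sum_{\mu<\mu'}(Kv_\mu,v_{\mu'}).$$

The first term is at most $8$, since $|z^b-z^a|^2\le8M_I$ in epoch $I$.

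For the second term, apply (4.2) to both endpoints of the interval $\mu'$. Epoch $J$ contains at most $2^{m-J}$ such intervals, so this term is at most
$$28\sum_{I\le J}c_Ic_J2^{-(J-I)/2}\le\frac{28}{1-2^{-1/2}}<96.$$

For every unit vector $e'$, we have $\sum_\mu|(v_\mu,e')|\le\sum_Ic_I\omega_{I,m-I}(e')\le\sqrt\Omega$. By (1.4), the third term is therefore at most $2\Omega\sum_j\tan\theta_j=\|K\|_1\Omega$.

Taking suprema over $(c_I)$ and $e$ gives $\Omega\le104+\Omega/2$. ∎

**Theorem 4.3** (Logarithmic upper bound). There is an absolute constant $C_0$ such that, if $\|K\|_1\le10^{-4}$, then for all $k\ge3$,
$$\|x^k-x^\star\|_Q^2+2k\big(h(x^k)-h(x^\star)\big)\le C_0(\log k)^{C_0\|K\|_1}\|x^0-x^\star\|_Q^2.$$

*Proof.* Project the iterates of epoch $I$ onto the plane spanned by $e_j,e_j'$. Let $\mathcal A_{I,j}$ be the sum of the determinants of consecutive vertices of the resulting polygon. By Lemma 2.1-(iii) and (1.4),
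$$\tfrac12M_I\le M_I-M_{I-1}=\sum_j\tan\theta_j\,\mathcal A_{I,j}.\tag{4.3}$$

Remove interior vertices one at a time. When $n\ge2$ edges remain, their total length is at most $V(n):=V_I(n,e_j)+V_I(n,e_j')$. There are at least $n/3$ disjoint pairs of adjacent edges, so one pair has total length at most $3V(n)/n$. Removing its common vertex changes the sum by the determinant of these two edges, hence by at most $3V(n)^2/n^2$. The final edge contributes at most $2M_I$. Since $\sum_{2^{p-1}<n\le2^p}n^{-2}\le2^{-p}$, we obtain
$$\frac{|\mathcal A_{I,j}|}{M_I}\le2+6\sum_{p\ge1}\big(\omega_{I,p}(e_j)^2+\omega_{I,p}(e_j')^2\big).\tag{4.4}$$

Put $P=\lceil2\log_2\lambda_k\rceil$. For $I\le T$ and $p\le P$, the sum $I+p$ takes at most $T+P$ values. For $p>P$, we use $\omega_{I,p}(e)^2\le2^{-p}\ell_I^2$. Lemmas 4.1 and 4.2 give
$$\sum_{I\le T}\sum_{p\ge1}\omega_{I,p}(e)^2\le208(T+P)+1.$$
Divide (4.3) by $M_I$, sum over $I$, and use (4.4). This yields
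$$T\le2510\|K\|_1(T+P),$$
so $T\le3400\|K\|_1P$. Since $\Gamma\le2$, (4.1) gives $W_k\le2(2\lambda_k^2)^{6800\|K\|_1}W_0$. Lemma 2.1-(iv) completes the proof. ∎

### 4.2. Compact skew part

Call epoch $I$ *$L$-short* if $\sum_{i<t_I}|d^i|\le L\sqrt{M_I}$.

**Lemma 4.4.** If $K$ is compact, the number of $L$-short epochs is bounded by a constant depending only on $K$ and $L$.

*Proof.* For an $L$-Lipschitz curve $\gamma$ on the unit interval, put $\mathcal A(\gamma)=\int_0^1(K\gamma,\gamma')\,dt$. For every $N$,
$$\Big|\mathcal A(\gamma)-\sum_{l<N}\big(K\gamma(\tfrac lN),\gamma(\tfrac{l+1}N)\big)\Big|\le\frac{\|K\|L^2}N.\tag{4.5}$$

Suppose a sequence (1.1) has $L$-short epochs $I_1<\dots<I_n$. Let $\gamma_i$ be the polygon $z^0,\dots,z^{t_{I_i}}$ divided by $\sqrt{M_{I_i}}$. Traverse it at speed $L$, and keep it constant after its endpoint is reached. Then
$$|\gamma_i(0)|^2\le2^{1-i},\qquad|\gamma_i(1)|^2\le2,\qquad\mathcal A(\gamma_i)\ge1-2^{-i}.\tag{4.6}$$
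If $i<j$ and $u\ge2^{-(j-i)/2}$, the point $\gamma_j(u)$ comes from the part of the polygon at or after index $t_{I_i}$. Lemma 2.1-(ii) therefore gives
$$[\gamma_i(t')-\gamma_i(t),\gamma_j(u)]\ge-2^{-(j-i)/2}\qquad(t\le t').\tag{4.7}$$

Assume that $n$ can be arbitrarily large. Pass to the Hilbert ultrapower of $E$ along a free ultrafilter on these values of $n$. The operator $K$ extends coordinatewise. The extension is skew-adjoint, and it is compact because $Kx_n$ converges in norm along the ultrafilter for every bounded sequence $(x_n)$. We obtain an infinite sequence of $L$-Lipschitz curves satisfying (4.6) and (4.7); the areas pass to the limit by (4.5).

A subsequence converges weakly at every point to an $L$-Lipschitz curve $\gamma$. We have $\gamma(0)=0$ and $|\gamma(1)|^2\le2$. Compactness of $K$ and (4.5) give $\mathcal A(\gamma)\ge1$. Letting first $j$ and then $i$ tend to infinity in (4.7), we find
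$$[\gamma'(t),\gamma(u)]\ge0$$
for all $u>0$ and almost every $t$. On the other hand,
$$\int_0^1[\gamma',\gamma]\,dt=\tfrac12|\gamma(1)|^2-\mathcal A(\gamma)\le0.$$
Thus, for almost every $t$, the nonnegative function $u\mapsto[\gamma'(t),\gamma(u)]$ vanishes at $u=t$. Its derivative there, which is $|\gamma'(t)|^2$, must be zero. Hence $\gamma=0$, contradicting $\mathcal A(\gamma)\ge1$. ∎

**Theorem 4.5.** The operator $K$ is compact if and only if $\Lambda_k=O(k^\varepsilon)$ for every $\varepsilon>0$.

*Proof.* Theorem 3.3-(ii) proves one direction. Suppose that $K$ is compact. By Lemma 4.1,
$$\sum_{I\le T}M_I^{-1/2}\sum_{i<t_I}|d^i|\le\sum_{J\le I\le T}2^{-(I-J)/2}\ell_J\le4\lambda_k.$$
At most $4\lambda_k/L$ of the first $T$ epochs fail to be $L$-short. Lemma 4.4 then gives $T\le C(K,L)+4\lambda_k/L$. Since $L$ is arbitrary, (4.1) proves the claim. ∎

## 5. Applications to finite-rank perturbations of the identity

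**Example 1** (A small correction that cannot be omitted). On $\ell^2$, let
$$Q=\begin{bmatrix}1&-\kappa\\ \kappa&1\end{bmatrix}\oplus I,\qquad0<\kappa<1,$$
and take $f=0$. With the relaxation operator $M=Q$, the operators of [1, Sect. 4.2] are
$$S=QM^{-1}=I,\qquad G=Q+Q^\top-M^\top Q\succeq(1-\kappa^2)I.$$
Both are non-degenerate, so the relaxed G-FBS iteration converges weakly by [1, Theorem 4.3] and the remark following it.

The operator $M-I$ has rank two and norm $\kappa$. If $M$ is replaced by $I$, Theorems 3.2 and 3.3 give unbounded iterates and
$$\Lambda_k\ge c(\log k)^a\qquad\text{for every }0<a<\kappa\big(\kappa+\sqrt{1+\kappa^2}\big).$$
For a given $k$, the example proving this bound uses $O(\log k)$ coordinates, and its function $g$ has $O(\log k)$ affine pieces. Thus (1.2) admits no dimension-free constant for the finite truncations of this matrix either.

**Example 2** (The role of the trace norm). Repeat the $2\times2$ block of Example 1 $r$ times, where $r$ is the least integer with $r\kappa>\sqrt{1+\kappa^2}$. As $\kappa\to0$, the operator norm and the Hilbert–Schmidt norm of $K$ tend to zero, while $\|K\|_1\to2$. By Theorems 3.5 and 4.5, the loss exceeds every power of $\log k$ and is smaller than every power of $k$. Hence the threshold $10^{-4}$ in Theorem 4.3 cannot be raised above $2$, even if $C_0$ may depend on $Q$.

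## 6. Conclusions

For metrics satisfying Assumption 1, self-adjointness is exactly what guarantees bounded iterates and a uniform $O(1/k)$ objective rate for uncorrected G-FBS. A skew part of small trace norm costs a power of $\log k$, with exponent of the order of that norm. A non-compact skew part costs a power of $k$.

We have not determined the exact exponent of $\log k$, or the exact point at which the loss ceases to be bounded by a power of $\log k$. Our counterexamples have $f=0$ and nonsmooth $g$. In the lower bounds on $\Lambda_k$, the function $g$ depends on the horizon $k$, whereas each unbounded sequence comes from one fixed problem.
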